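# THE PRICE OF INTEGER LENGTHS IN SHORTEST ROUTE FLOWS WITH ARBITRARY SPLITTING

Claude

*Autonomous unpublished manuscript*

## Abstract

Gallager showed that any traffic a network can carry can also be carried on shortest routes, provided the link lengths are well chosen and traffic may be split freely among tied routes. Routing protocols, however, use integer lengths with a limited number of bits. We show that with such lengths, and with routes required to be exactly shortest, the result fails by more than any constant factor.

For each fixed $\alpha\ge2$ there are unit capacity networks with at most $n$ nodes, both directed and undirected, in which the traffic fits, yet every shortest route flow overloads a link by the factor $\alpha$ unless some length has $n^{\Omega(1)}$ bits. The exponent depends on $\alpha$. In directed networks, lengths of $n^{\beta/\log\log n}$ bits can lose a factor $(\log n)^\beta$, where $\beta>0$ is a small absolute constant. In contrast, real lengths of polynomial range always come within a factor $1+\epsilon$ of unit capacities, and so do small integer lengths if there are at most two destinations.

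## Introduction

Gallager [1] proved that an aggregate flow is loopfree exactly when it is a shortest route flow for some positive link lengths. Removing loops increases no link flow, so nothing is lost by confining traffic to shortest routes. The same fact later became a starting point for traffic engineering with link state protocols [2].

The lengths come from a dual linear program, and their role is to create exact ties among the routes that share the traffic. Rounding them destroys the ties. We ask whether some other lengths, this time integers of moderate size, always do approximately as well. The designer may choose the lengths, the routes and the splitting ratios with full knowledge of the traffic.

A network has $n$ nodes and $L$ links, and $r_i(j)\ge0$ is the input at node $i$ for destination $j$. A flow assigns this traffic to simple paths from $i$ to $j$. The load $F_e$ is the total traffic on link $e$. In an undirected network, each link has a single length and its load counts both directions. For directed networks, "connected" means strongly connected. Links have unit capacity unless capacities $C_e$ are specified. Logarithms are to base 2.

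> **Definition:** The *congestion* of a flow is its largest link load. An input is *admissible* if it has a flow of congestion at most 1. A *shortest route flow* for positive lengths $d$ is a flow that uses only shortest paths, in any proportions. The lengths are *$b$-bit lengths* if they are integers between 1 and $2^b$.

Large losses are known when the splitting rule is restricted, either to even splitting [3] or to unique paths [4]. They occur even for real lengths and disappear under free splitting. Protocols that aim at optimal loads can avoid exact ties by using longer routes [5] or by allowing a tolerance in the shortest path computation [6].

The closest earlier work concerns the lengths needed to make *prescribed* paths shortest. Bernstein, Bodwin and Wein [7] showed that an exponential range can be necessary. Wang and Wein [8] proved an exponential bound for integer lengths in acyclic networks. Lin [9] showed that $\Theta(n^2)$ bits are needed in the worst case, and that the transition from logarithmically to polynomially many bits occurs between two and three roots. He also showed that $n^{2-o(1)}$ bits can be needed to keep any fixed fraction of the prescribed paths. Debgupta, Skutella and Warode [10] study bounded integer lengths as certificates of infeasibility.

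These results do not decide our question, since a flow of low congestion need not use any prescribed path. Moreover, no argument that forces a large ratio between lengths can decide it, as Theorem 3(a) will show.

## Statement of Results

**Theorem 1:** There is an absolute constant $A$ such that, for every real $\alpha\ge2$ and every integer $b\ge2$, there exist

(a) a connected directed network with at most $b^{A\log\alpha}\,2^{\alpha^A}$ nodes, and

(b) a connected undirected network with at most $b^{\,2^{\alpha^A}}$ nodes,

each with unit capacities and an admissible input, in which every shortest route flow for every choice of $b$-bit lengths has congestion greater than $\alpha$.

**Discussion:** For fixed $\alpha$ both sizes are polynomial in $b$. Thus any constant factor guarantee requires $n^{\Omega(1)}$ bits for some link. We may also let $\alpha$ grow. For a small constant $\beta>0$ and all large $n$, substitution gives the following networks with at most $n$ nodes.

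| Network | Bits allowed per link | Congestion exceeds |
|---|---|---|
| directed | $n^{\beta/\log\log n}$ | $(\log n)^\beta$ |
| undirected | $2^{\sqrt{\log n}}$ | $(\log\log n)^\beta$ |

If the input is divided by $\alpha$, the network can be operated with every link at utilization $1/\alpha$ or less. Nevertheless every shortest route flow with $b$-bit lengths exceeds some capacity.

A fixed loss already occurs with three destinations. Throughout the paper $\eta=10^{-7}$; we have not tried to optimize constants.

**Theorem 2:** For every integer $b\ge2$ there are connected unit capacity networks, both directed and undirected, with $O(b^3\log^2b)$ nodes and an admissible input having three destinations, in which every shortest route flow for $b$-bit lengths has congestion greater than $1+\eta$.

The last theorem, which is much easier, locates the source of the loss.

**Theorem 3:** Consider a connected unit capacity network, directed or undirected, and an admissible input with $K$ destinations. Let $0<\epsilon\le1$. There is a shortest route flow

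(a) of congestion at most $1+\epsilon$, for real lengths between 1 and $1+L/\epsilon$;

(b) of congestion at most $1+\epsilon$, for positive integer lengths at most $4+2L/\epsilon$, provided $K\le2$;

(c) of congestion at most $(1+\epsilon)K$, for positive integer lengths at most $2L/\epsilon$.

By (a), Theorem 1 is a consequence of limited precision and not of limited range. By (b), three destinations are the fewest possible in Theorem 2. By (c), the number of destinations in Theorem 1 must grow with $\alpha$.

We first build a network, called a junction, which three commodities can share efficiently only if one cycle has a length divisible by many primes. We then replace links by long sequences of junctions. Overloaded links are thereby forced to meet one another, and each round of replacement multiplies the overload by $1+\eta$.

## A Junction for Three Commodities

We begin with a property of the addition table modulo a prime $p$. A *point* is a pair $q=(i,j)$ with $0\le i,j<p$. Define its sum $l$ and carry $\kappa$ by

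$$i+j=l+p\kappa,\qquad 0\le l<p,\qquad \kappa\in\{0,1\}. \tag{1}$$

Fixing $i$, $j$ or $l$ gives a row, a column or a diagonal. We call these $3p$ sets *lines*. Two lines of different kinds have exactly one point in common.

**Lemma 1:** Let $\rho(q)=U_i+V_j+W_l$, where all values are real and the $U_i$ are distinct. Let $\sigma(q)\in[-1,1]$ satisfy $\sigma(q)\rho(q)=|\rho(q)|$ for every $q$. Then

$$\sum_{\text{lines }\Lambda}\Big|\sum_{q\in\Lambda}\sigma(q)\Big|\ \ge\ \frac{p^2}{256}. \tag{2}$$

**Proof:** Call a line bad if its term in (2) exceeds $p/16$, and good otherwise. Suppose (2) fails. Then there are fewer than $p/16$ bad lines. Call a point good if its three lines are good. A good line contains fewer than $p/16$ points that are not good. The sum of $\sigma$ over its good points therefore has absolute value at most $p/8$.

Add constants with sum zero to $U,V,W$ so that $V$ sums to zero over the good columns and $W$ sums to zero over the good diagonals. Then reset the value of each bad line to zero. The function $\rho'$ defined by the new values agrees with $\rho$ at good points. Using the new values, put

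$$S=\sum_i|U_i|+\sum_j|V_j|+\sum_l|W_l|,\qquad N=\sum_q|\rho'(q)|.$$

At good points $|\rho'|=\sigma\rho'$. Collecting terms by lines shows that these points contribute at most $pS/8$ to $N$. By the triangle inequality, the other points contribute at most $pS/16$. Hence $N\le3pS/16$.

On the other hand, $\rho'$ sums to $pU_i$ on row $i$, so $p\sum_i|U_i|\le N$. It sums to $pV_j+\sum_iU_i$ on column $j$, so $p\sum_j|V_j|\le2N$. Likewise $p\sum_l|W_l|\le2N$. Thus

$$pS\le5N\le15pS/16,$$

and $S=0$. This is impossible, because there are at least two good rows and their values are distinct. ∎

We now describe the junction. Differences of distances to three terminals also drive the constructions of [8] and [9], and [9] uses a two-link cycle, as we do, to make such a difference nonzero.

Given $b\ge2$, choose $2(b+2)$ primes in an interval $(P,2P]$. By the prime number theorem we may take $P=O(b\log b)$. Summing over the chosen primes, put

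$$Q=4\sum_pp^2=O(b^3\log^2b).$$

The junction has entrances $s_1,s_2,s_3$ and exits $t_1,t_2,t_3$, with indices read modulo 3. Its other nodes are *relays* and *cells*. Each relay has type 1, 2 or 3, and each cell $v$ is attached to one relay $z_c(v)$ of each type $c$.

Two relays $u_0,u_1$ of type 2 are common to all the primes. Each chosen prime $p$ has its own relays $a_i,a'_i$ of type 1 and $y_i$ of type 2, for $0\le i<p$. For each point $q=(i,j)$ it also has a relay $w_q$ of type 3 and two cells, attached as follows in the notation of (1):

$$v_q\ \text{ to }\ (a_i,\ y_j,\ w_q),\qquad\quad v'_q\ \text{ to }\ (a'_l,\ u_\kappa,\ w_q). \tag{3}$$

The links are of four kinds.

* *Layer 1* has a link $(s_c,v)$ of capacity 2 for every $c$ and every cell $v$.
* *Layer 2* has a link $(v,z_c(v))$ of capacity 2 for every $c$ and every cell $v$.
* *Layer 3* has links $(z,t_c)$ and $(z,t_{c+1})$ for every relay $z\ne u_0,u_1$ of type $c$. The capacity of each is the number of cells attached to $z$. It also has links $(u_0,t_2)$ and $(u_1,t_3)$ of capacity $Q/4$.
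* The *level links* $(u_0,u_1)$ and $(u_1,u_0)$ have capacity $Q/4$. In the undirected junction they are a single link of that capacity.

We call the links of the three layers *rising*. Each layer has total capacity $3Q$.

The pair $(s_c,t_c)$ is called *lane* $c$. It has two *routes* through each cell $v$. The first passes through $z_c(v)$ and the second through $z_{c-1}(v)$, and each then goes to $t_c$, using a level link if necessary. There are $Q/2$ cells, so each lane has $Q$ routes. One unit on every route fills each rising link exactly and fits on the level links. The junction can thus carry $Q$ units in each lane.

Define the *excess* of a flow to be $\sum(F_e-C_e)^+$, summed over the rising links of the junction.

**Lemma 2:** Give the junction positive integer lengths, with the level links of length at most $2^{b+1}$. If each lane sends $Q$ units on its shortest routes, the excess is at least $Q/50000$.

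**Proof:** For a relay $z$ of type $c$, let $\phi(z)$ be the length of the route portion from $z$ to $t_c$ minus the length of the portion from $z$ to $t_{c+1}$. Then

$$Y=\phi(u_1)-\phi(u_0)=d_{u_0u_1}+d_{u_1u_0}$$

is a positive integer no larger than $2^{b+2}$. At least half of the chosen primes do not divide $Y$. Since all chosen primes lie in $(P,2P]$,

$$\sum_{p\nmid Y}p^2\ \ge\ \frac18\sum_pp^2=\frac Q{32}. \tag{4}$$

Fix a chosen prime $p$ that does not divide $Y$. For a cell $v$, put $\psi(v)=\sum_c\phi(z_c(v))$, and let $\rho(q)=\psi(v_q)-\psi(v'_q)$. By (1) and (3),

$$\rho(q)=\Big[\phi(a_i)-\frac{Yi}p\Big]+\Big[\phi(y_j)-\frac{Yj}p\Big]+\Big[\frac{Yl}p-\phi(a'_l)-\phi(u_0)\Big].$$

The values of the first bracket are distinct modulo 1. Hence $\rho$ has the form required in Lemma 1.

Let $x_c(v)$ and $\bar x_c(v)$ be the traffic on the first and second routes of lane $c$ through $v$. The total length of the three first routes through $v$, minus that of the three second routes, is $\psi(v)$, since the terms from layers 1 and 2 cancel. Only shortest routes are used, so

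$$\psi(v)>0\ \Rightarrow\ \text{some }x_c(v)=0,\qquad \psi(v)<0\ \Rightarrow\ \text{some }\bar x_c(v)=0. \tag{5}$$

Call $|F_e-C_e|$ the deviation of link $e$. Let $\Delta_q$ be the total deviation of the six links at $v_q$, the six links at $v'_q$, and the link $(w_q,t_3)$. All thirteen have capacity 2. The six loads at a cell are the sums of adjacent terms of the cyclic sequence

$$x_1,\ \bar x_2,\ x_2,\ \bar x_3,\ x_3,\ \bar x_1.$$

The load of $(w_q,t_3)$ is $x_3(v_q)+x_3(v'_q)$. It follows that any two of the twelve numbers

$$1-x_c(v_q),\quad \bar x_c(v_q)-1,\quad x_c(v'_q)-1,\quad 1-\bar x_c(v'_q)\qquad(c=1,2,3) \tag{6}$$

differ by at most $\Delta_q$.

Let $I_q$ be the smallest interval containing the numbers (6). It contains a number at most 1 and a number at least $-1$, so it meets $[-1,1]$. If $\rho(q)>0$, then $\psi(v_q)>0$ or $\psi(v'_q)<0$, and (5) gives $1\in I_q$. Similarly, $\rho(q)<0$ gives $-1\in I_q$. We can therefore choose $\sigma(q)\in I_q\cap[-1,1]$ with $\sigma(q)\rho(q)=|\rho(q)|$.

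The link $(a_i,t_1)$ has capacity $p$, and its load is the sum of $x_1(v_q)$ over row $i$. The term of row $i$ in (2) is thus at most the deviation of this link plus the sum of $\Delta_q$ over the row. The same holds for column $j$ with the link $(y_j,t_2)$, and for diagonal $l$ with the link $(a'_l,t_1)$. Each point lies on three lines. Lemma 1 now shows that the links considered for the prime $p$ have total deviation at least $p^2/768$.

These sets of links are disjoint for different primes. By (4), the rising links have total deviation at least $Q/24576$. Their total load and total capacity both equal $9Q$, so the excess is half of the total deviation. ∎

When the junction is part of a larger network, traffic may reach an exit by a path that is not a route. Suppose that the cells and relays have no links other than those of the junction. A *crossing* of lane $c$ is a simple path from $s_c$ to $t_c$ whose first and last links belong to the junction. It is *direct* if it is a route.

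**Lemma 3:** Take lengths as in Lemma 2, and let $\lambda>0$. Suppose that each lane sends at least $\lambda Q$ units on crossings, and that every direct crossing used is a shortest route of its lane. Then, summing over the rising links of the junction,

$$\sum_e(F_e-\lambda C_e)^+\ \ge\ 2\eta\lambda\sum_eC_e. \tag{7}$$

**Proof:** By discarding traffic and rescaling, we may assume that $\lambda=1$ and that each lane sends exactly $Q$ units. Let $E$ be the excess, and let $Z$ be the traffic on crossings that are not direct.

Suppose a crossing uses $n_1,n_2,n_3$ links of the three layers. Then $n_1,n_3\ge1$. If $n_1=n_3=1$, all its interior nodes are cells or relays, so $n_2\ge1$, with equality only for a direct crossing. Consequently $2n_1+n_2+2n_3$ equals 5 for a direct crossing and is at least 6 for any other.

Weight the layers by $2,1,2$. The weighted capacity is $15Q$ and the weighted load is at least $15Q+Z$, so $Z\le2E$. Moving these $Z$ units to shortest routes increases the excess by at most $3Z$. Lemma 2 then gives $7E\ge Q/50000$, and hence $E\ge2\eta\cdot9Q$. ∎

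The next lemma lets us work with integer capacities and disregard connectedness.

**Lemma 4:** Let $G$ have positive integer capacities, no isolated nodes, and an input that fits within the capacities. There is a connected unit capacity network $G^*$ with $O(\sum_eC_e)$ nodes in which the same input is admissible and the following holds. Any shortest route flow in $G^*$ with $b$-bit lengths and congestion at most $\alpha$ yields $(b+1)$-bit lengths in $G$ and a flow on shortest paths of $G$ with $F_e\le\alpha C_e$. This flow omits at most $\alpha$ units of the input in total, and omits none in the undirected case.

**Proof:** Replace each link $e$ by $C_e$ internally disjoint paths of two links. In the undirected case, join the components by bridges; no simple path between nodes of one component uses a bridge. In the directed case, add nodes $o,o'$, the link $(o,o')$, and links $(v,o)$ and $(o',v)$ for every other node $v$.

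Given a flow in $G^*$, discard the traffic through $(o,o')$, which is at most $\alpha$. Give $e$ the length of the shortest of its $C_e$ paths. The remaining traffic then follows shortest paths of $G$. ∎

**Proof of Theorem 2:** By increasing $b$ to a constant if necessary, assume $Q>3/\eta$. Apply Lemma 4 to the junction with input $Q$ in each lane. Suppose the congestion is at most $1+\eta$. Then each lane retains at least $Q-2$ units, and Lemma 3 applies with $\lambda=1-2/Q$. By (7), some link has

$$F_e/C_e\ge(1+2\eta)(1-2/Q)>1+\eta,$$

a contradiction. ∎

## Compounding the Overload

Lemma 3 says that three lanes overloaded by a factor $\lambda$ produce links overloaded by a larger factor. To repeat this step we must make overloaded links meet in threes, although the choice of lengths determines which links they are. We must also prevent traffic from escaping through the lanes that it meets. The following lemma deals with the first difficulty.

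**Lemma 5:** Let $0<\epsilon<1$, let $M$ be the least power of 3 that is at least $6/\epsilon$, and let $R=\lceil2M/\epsilon^2\rceil$. Suppose we are given $R$ partitions of a finite set $X$ into groups of size $M$. They can be refined to partitions into triples so that, for every $B\subseteq X$, the fraction of the $R|X|/3$ triples that lie in $B$ is at least $(|B|/|X|)^3-\epsilon$.

**Proof:** Split each group into triples uniformly at random, independently of the others. Fix $B$. If $B$ contains a fraction $f$ of a group, the expected fraction of that group's triples lying in $B$ is at least $f^3-3/M$, as one sees by comparing sampling with and without replacement. By convexity, the overall expected fraction is at least $(|B|/|X|)^3-\epsilon/2$.

The overall fraction is an average of $R|X|/M$ independent variables with values in $[0,1]$. By Hoeffding's inequality, it falls more than $\epsilon/2$ below its mean with probability at most

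$$\exp\big(-\epsilon^2R|X|/(2M)\big)\le e^{-|X|}.$$

There are only $2^{|X|}$ sets $B$, so some choice works for all of them. ∎

Fix $\alpha$ and $b$. Let $T$ be the least integer with $(1+\eta)^T>2\alpha$, and define

$$\lambda_j=\tfrac12(1+\eta)^j,\qquad \delta_0=\tfrac12,\qquad \delta_{j+1}=\frac{\eta}{4\alpha}\,\delta_j^3,\qquad \epsilon=\delta_T. \tag{8}$$

Take $M$ and $R$ from Lemma 5. Put $H=(3R)^T$ and $g=\lceil4\alpha H\rceil$.

We construct networks $G_0,\dots,G_T$ with integer capacities. Each has a list of source and destination pairs, called *demands*, and has the following properties.

1. Every demand of $G_j$ has input $Q^j$. The demands can be carried together within the capacities, and each capacity is at most $Q^j$.
2. The nodes have integer heights between 0 and $(3R)^j$. Every link is either *rising*, going up by one, or *level*, joining equal heights.
3. The total capacity of the rising links is $(3R)^j$ times the total input.

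The network $G_0$ is a single rising link of capacity 1, with one demand between its ends. We obtain $G_{j+1}$ from $G_j$ in three steps.

*Copying.* Take disjoint copies of $G_j$, indexed by a set $X$ specified below, and multiply all inputs and capacities by $Q$. Subdivide each rising link $e$ into $R$ *pieces* $(e,0),\dots,(e,R-1)$.

*Grouping.* For each piece $(e,\tau)$, partition $X$ into groups of size $M$ as specified below. For each $e$, refine its $R$ partitions into triples by Lemma 5.

*Joining.* For each $(e,\tau)$ and each of its triples, delete that piece from the three copies. Insert a new junction, identifying the entrance and exit of each lane with the lower and upper ends of one deleted piece. Multiply the junction's capacities by the capacity of $e$ in $G_j$. We say that the junction *serves* these three copies. The level links of the copies are kept.

Each lane can carry the capacity of the piece that it replaces, and each piece is replaced by three layers. Properties 1 to 3 are therefore preserved, with old heights multiplied by $3R$. Passing a request through many gadgets in series is also a step in [9]; here we repeat it on the links of the gadgets themselves.

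It remains to choose $X$ and the groups.

*Directed case.* We use labels that move in convexly independent directions, a device going back to Behrend [11] and used for flow problems by Chuzhoy and Khanna [12]. Let $m=HM^2+1$ and

$$X=\{1,\dots,M\}\times\mathbb Z_m^2.$$

In a subdivided copy, give a node of old height $h$ the *time* $Rh$, and let time increase by one along each piece. A node of time $k$ in copy $(i,y)$ has *direction* $i$ and *position* $y+k(i,i^2)\in\mathbb Z_m^2$. For a given piece, group together the copies in which its lower end has the same position. Each group contains exactly one copy of each direction.

*Undirected case.* Here we make every escape long, as in the high girth constructions of Andrews and Zhang [13]. Following Margulis [14], we obtain the girth from a matrix group.

Let $\mathbb F$ be the smallest field of characteristic 3 whose order is at least $M$ and at least the number of pieces in one copy. Label the pieces $(e,\tau)$ by distinct elements $f\in\mathbb F$. Let $X$ be the group of invertible $2\times2$ matrices over $\mathbb F[\zeta]/(\zeta^{g+1})$. Fix an additive subgroup $\mathcal A\subseteq\mathbb F$ of order $M$, and put

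$$N_f=\begin{pmatrix}1\\ f\end{pmatrix}\begin{pmatrix}f&-1\end{pmatrix},\qquad \Gamma_f=\{I+a\zeta N_f:\ a\in\mathcal A\}.$$

Since $N_f^2=0$, the set $\Gamma_f$ is a subgroup of order $M$. Its left cosets are the groups for the piece labelled $f$.

Consider a product of $s$ factors $I+a_\nu\zeta N_{f_\nu}$, where $1\le s\le g$, every $a_\nu$ is nonzero, and consecutive labels differ. Its coefficient of $\zeta^s$ is

$$\prod_{\nu\le s}a_\nu\ \prod_{\nu<s}(f_\nu-f_{\nu+1})\ \begin{pmatrix}1\\ f_1\end{pmatrix}\begin{pmatrix}f_s&-1\end{pmatrix}\ \ne\ 0. \tag{9}$$

Hence no such product is the identity.

**Lemma 6:** Let $\mathcal P$ be a simple path in $G_{j+1}$ joining two nodes of the same copy $x$ of $G_j$. In the undirected case, assume that $\mathcal P$ has at most $g$ rising links. Then the nodes of the subdivided copy $x$ on $\mathcal P$, taken in order, form the subdivision of a simple path in that copy. For each piece of this path, the corresponding segment of $\mathcal P$ is a crossing of the piece's lane, possibly reversed in the undirected case.

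We call this path in the copy of $G_j$ the *trace* of $\mathcal P$.

**Proof:** Consider first the directed case, with $x=(i,y)$. A level link of a copy changes neither time nor position. Passing through a new junction and leaving in a copy of direction $i'$ adds 1 to the time and $(i',i'^2)$ to the position.

Suppose $\mathcal P$ passes through $s$ new junctions and leaves them in directions $i_1,\dots,i_s$. Both of its ends are in $x$, so

$$\sum_\nu(i_\nu,i_\nu^2)\equiv s\,(i,i^2)\pmod m.$$

Since $s\le H$, this is an equality over the integers. It gives $\sum_\nu(i_\nu-i)^2=0$. A junction serves at most one copy of direction $i$, so $\mathcal P$ always leaves a junction in the copy $x$. This proves the directed case.

In the undirected case, consider a segment of $\mathcal P$ between consecutive nodes of the subdivided copy $x$. Unless it is a level link of $x$, its first and last links lie in new junctions $J$ and $J'$ serving $x$. It is enough to show that $J=J'$, since the only nodes of $J$ in the subdivided copy are the two ends of one piece.

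Suppose $J\ne J'$. The segment visits at most $g$ new junctions, and it moves from one to the next through a copy other than $x$. After removing repetitions, we obtain distinct junctions

$$J=J_1,\dots,J_s=J',\qquad 2\le s\le g,$$

and distinct copies $x_1,\dots,x_{s-1}$, none equal to $x$, such that $J_\nu$ and $J_{\nu+1}$ both serve $x_\nu$.

Put $x_0=x_s=x$, and let $f_\nu$ be the label of the piece replaced by $J_\nu$. Then $x_{\nu-1}^{-1}x_\nu$ is a nonidentity element of $\Gamma_{f_\nu}$. Also $f_\nu\ne f_{\nu+1}$, because each piece of $x_\nu$ is replaced by only one junction. The product of these $s$ elements is the identity, contradicting (9). ∎

**Proof of Theorem 1:** The network is $G_T^*$, obtained from $G_T$ by Lemma 4. Its input is admissible. Suppose it has a shortest route flow with $b$-bit lengths and congestion at most $\alpha$. Lemma 4 gives $(b+1)$-bit lengths in $G_T$ and a flow on shortest paths of $G_T$ with $F_e\le\alpha C_e$.

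In the directed case each demand retains at least half of its input, since $Q^T>2\alpha$. In the undirected case we discard all paths with more than $g$ rising links. By property 3, the total load on rising links is at most $\alpha H$ times the total input, so at most a quarter of the input is discarded. In both cases, at least half of the demands retain at least half of their input.

Unwinding the construction gives, for each $j$, a family of copies of $G_j$ whose nodes are nodes of $G_T$. Each demand belongs to exactly one of them. We call the rising links of these copies *stage $j$ links*, and we multiply their capacities by $Q^{T-j}$.

By repeated use of Lemma 6, every retained path $\mathcal P_T$ has successive traces $\mathcal P_{T-1},\dots,\mathcal P_0$, where $\mathcal P_j$ lies in the demand's own copy of $G_j$. The lemma remains applicable because taking a trace does not increase the number of rising links. Define the load of a stage $j$ link to be the retained traffic whose path $\mathcal P_j$ uses it.

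At every stage, the load of a link is at most $\alpha$ times its capacity. This holds at stage $T$. If $\mathcal P_j$ uses a link $e$, then $\mathcal P_{j+1}$ uses a layer 1 link at the entrance of the lane that replaces the first piece of $e$. These layer 1 links have the same total capacity as $e$, so the bound passes from stage $j+1$ to stage $j$.

Call a stage $j$ link *heavy* if its load is at least $\lambda_j$ times its capacity. Let $\mu_j$ be the fraction of all stage $j$ capacity that belongs to heavy links. We show by induction that

$$\mu_j\ge\delta_j\qquad(0\le j\le T). \tag{10}$$

The stage 0 links correspond to the demands, so $\mu_0\ge1/2$.

Assume (10) for some $j<T$. Call a junction inserted at stage $j+1$ *crowded* if its three lanes all come from heavy stage $j$ links. Fix a copy of $G_{j+1}$ and a rising link $e$ of $G_j$, and let $B\subseteq X$ be the set of its constituent copies in which $e$ is heavy. By Lemma 5, a fraction at least $(|B|/|X|)^3-\epsilon$ of the junctions for $e$ are crowded.

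The total rising capacity of these junctions is proportional to the capacity of $e$. Average with these weights over $e$ and over all copies of $G_{j+1}$. By convexity, the crowded junctions hold a fraction at least

$$\mu_j^3-\epsilon\ \ge\ \delta_j^3/2 \tag{11}$$

of the stage $j+1$ capacity. Here we used $\epsilon\le\delta_{j+1}\le\delta_j^3/2$.

Now fix a crowded junction. Give each of its links the length equal to the distance in $G_T$ from its first end to its second. These lengths are positive integers. The level links are actual links of $G_T$, so they receive length at most $2^{b+1}$.

By Lemma 6, the paths $\mathcal P_{j+1}$ supply each lane with crossings carrying at least $\lambda_j$ times the capacity of the replaced piece. Each path supplies at most one such crossing to this junction. If a crossing is direct, its nodes occur in order on a shortest path of $G_T$. Its length is then the distance from the entrance to the exit, and by the triangle inequality no route is shorter. Thus Lemma 3 applies after rescaling, and (7) holds with $\lambda=\lambda_j$.

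Let $C$ be the total rising capacity of the junction and $C'$ the capacity of its heavy links. The links that are not heavy contribute at most $\eta\lambda_jC$ to the left side of (7). The heavy links contribute at most $\alpha C'$. Therefore

$$C'/C\ \ge\ \eta\lambda_j/\alpha\ \ge\ \eta/(2\alpha).$$

Together with (11), this gives $\mu_{j+1}\ge\eta\delta_j^3/(4\alpha)=\delta_{j+1}$ and proves (10).

In particular, some link of $G_T$ is heavy. Its load is at least $\lambda_T>\alpha$ times its capacity, which is the desired contradiction.

We finish by counting nodes. Let $L_j$ be the number of links of $G_j$, and let $X_j$ be the index set used to build $G_{j+1}$. Then $L_{j+1}=O(QR|X_j|L_j)$, and $G_T^*$ has $n=O(Q^TL_T)$ nodes. We have $T=\Theta(\log\alpha)$ and $\log Q=O(\log b)$. From (8),

$$\log R=O(T3^T),\qquad \log H=O(T^23^T),\qquad \log g=O(T^23^T).$$

In the directed case $\log|X_j|=O(T^23^T)$, so

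$$\log n=O(T\log b+T^33^T).$$

In the undirected case $|X_j|\le(3RL_j)^{4(g+1)}$. Each step therefore multiplies $\log(QRL_j)$ by $O(g)$, and

$$\log n\le2^{O(T^33^T)}\log b.$$

Since $T^33^T=\alpha^{O(1)}$, these are the bounds in (a) and (b). ∎

## When Short Lengths Suffice

Let $D_i(j)$ be the distance from $i$ to $j$ under lengths $d$, and put

$$\Phi(d)=\sum_{i,j}r_i(j)D_i(j).$$

Every flow satisfies $\sum_ed_eF_e\ge\Phi(d)$. For an admissible input it follows that

$$\Phi(d)\le\sum_ed_e. \tag{12}$$

**Proof of Theorem 3:** (a) This is the duality argument of [1] with slack in the capacities. Minimize $\sum_eF_e$ over the flows with $F_e\le1+\epsilon$ for all $e$. Let $v_e\ge0$ be optimal multipliers for these constraints, and put $d_e=1+v_e$. By complementary slackness, an optimal flow is a shortest route flow for $d$. By duality and (12),

$$0\le\Phi(d)-(1+\epsilon)\sum_ev_e\le L-\epsilon\sum_ev_e.$$

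Hence $d_e\le1+L/\epsilon$.

(b) For directed networks, polynomial integer lengths also follow from (a) and the two root theorem of [9]. The following sum and difference argument, in the manner of Hu [15], covers both kinds of network.

Take the flow and lengths from (a). Let $\pi_1(i)$ and $\pi_2(i)$ be the distances from $i$ to the two destinations, repeating the destination if there is only one. Define

$$\hat\pi_1=\lfloor\pi_1+\pi_2\rfloor+\lfloor\pi_1-\pi_2\rfloor,\qquad \hat\pi_2=\lfloor\pi_1+\pi_2\rfloor-\lfloor\pi_1-\pi_2\rfloor.$$

For a link traversed from $i$ to $k$, write $\partial h=h(i)-h(k)$. Give the link the new length $\max(1,\partial\hat\pi_1,\partial\hat\pi_2)$, taking the maximum over both directions in the undirected case. Since $|\partial\hat\pi_c-2\partial\pi_c|<2$, the new length is an integer no larger than $2d_e+2\le4+2L/\epsilon$.

Suppose traffic for destination $c$ goes from $i$ to $k$, and let $c'$ be the other destination. Then $\partial\pi_c=d_e\ge1$, so the integer $\partial\hat\pi_c$ is at least 1. Also $\partial\pi_c\ge\partial\pi_{c'}$, and monotonicity of the floor function gives $\partial\hat\pi_c\ge\partial\hat\pi_{c'}$. In the undirected case we have $\partial\pi_c\ge-\partial\pi_{c'}$ as well, which gives $\partial\hat\pi_c\ge-\partial\hat\pi_{c'}$.

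Thus the new length is at least $\partial\hat\pi_c$ on every link, with equality wherever traffic for $c$ flows. Summing along paths shows that the same flow is a shortest route flow for the new lengths.

(c) Consider

$$\Psi(d)=\Phi(d)-(1+\epsilon)\sum_ed_e$$

over positive integer lengths. By (12), $\Psi(d)\le-\epsilon\sum_ed_e$, while unit lengths give $\Psi\ge-2L$. Hence $\Psi$ has a maximizer $d$, and it satisfies $\sum_ed_e\le2L/\epsilon$.

Fix a destination $j$. Call a link from $i$ to $k$ tight if its length is $D_i(j)-D_k(j)$. Suppose the traffic for $j$ alone cannot be sent on tight links with congestion at most $1+\epsilon$. By the max-flow min-cut theorem, there is a set $S$ of nodes, with $j\notin S$, such that $\sum_{i\in S}r_i(j)$ exceeds $1+\epsilon$ times the number of tight links leaving $S$.

Increase the length of each of these links by one. Every formerly shortest path from a node of $S$ to $j$ becomes longer by at least one. Every other path from that node was already longer by at least one, since the lengths are integers. So $D_i(j)$ increases by at least one for all $i\in S$, and no distance decreases. This increases $\Psi$, a contradiction.

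Adding the flows for the $K$ destinations gives congestion at most $(1+\epsilon)K$. ∎

**Discussion:** Theorems 1 and 2 concern exact ties and lengths that are multiples of a common unit. They do not apply to rational lengths with unrelated denominators, or to protocols that accept nearly shortest routes. They also leave open networks in which each link has a reverse link of the same capacity and an independently chosen length. Finally, we have not determined the true worst case loss. For directed networks with lengths of, say, $\log^2n$ bits, it lies between the $(\log n)^\beta$ of Theorem 1 and the $O(n)$ that follows from Theorem 3(c).

## References

1. R. G. Gallager, "Loops in Multicommodity Flows", Proc. IEEE Conference on Decision and Control, 1977.

2. Y. Wang, Z. Wang and L. Zhang, "Internet Traffic Engineering without Full Mesh Overlaying", Proc. IEEE INFOCOM, 2001.

3. B. Fortz and M. Thorup, "Increasing Internet Capacity Using Local Search", Computational Optimization and Applications, Vol. 29, 2004, pp. 13-48.

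4. A. Bley, "On the Approximability of the Minimum Congestion Unsplittable Shortest Path Routing Problem", Proc. IPCO, 2005.

5. D. Xu, M. Chiang and J. Rexford, "Link-State Routing with Hop-by-Hop Forwarding Can Achieve Optimal Traffic Engineering", IEEE/ACM Trans. Networking, Vol. 19, No. 6, 2011.

6. K. Xu, H. Liu, J. Liu and M. Shen, "One More Weight is Enough: Toward the Optimal Traffic Engineering with OSPF", arXiv:1011.5015.

7. A. Bernstein, G. Bodwin and N. Wein, "Are There Graphs Whose Shortest Path Structure Requires Large Edge Weights?", Proc. ITCS, 2024; arXiv:2308.13054.

8. M. Y. Wang and N. Wein, "Exponential Lower Bounds for Integer-Weighted Shortest-Paths Preservers of DAGs", arXiv:2609.12211.

9. P. Lin, "How Many Bits Do Shortest Paths Require? Integer Weights, Real Aspect Ratios and Planar Boundary Sources", arXiv:2612.47681.

10. S. Debgupta, M. Skutella and P. Warode, "Cut Conditions, Integrality, and Obstructions for Directed Multiflows", arXiv:2611.12330.

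11. F. A. Behrend, "On Sets of Integers Which Contain No Three Terms in Arithmetical Progression", Proc. Nat. Acad. Sci. USA, Vol. 32, 1946, pp. 331-332.

12. J. Chuzhoy and S. Khanna, "Polynomial Flow-Cut Gaps and Hardness of Directed Cut Problems", J. ACM, Vol. 56, No. 2, 2009.

13. M. Andrews and L. Zhang, "Hardness of the Undirected Congestion Minimization Problem", Proc. ACM STOC, 2005.

14. G. A. Margulis, "Explicit Constructions of Graphs without Short Cycles and Low Density Codes", Combinatorica, Vol. 2, 1982, pp. 71-78.

15. T. C. Hu, "Multi-Commodity Network Flows", Operations Research, Vol. 11, 1963, pp. 344-360.
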